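# High-Accuracy $\mathcal H_2$ Gradients and Optimal Gains in Nearly Linear Time for Dynamical Systems with Small Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based $\mathcal H_2$ design for large sparse systems is limited by the cost of Lyapunov equations. Fast solvers need structure, such as low rank, that lightly damped systems may lack. Stochastic frequency sampling converges at the Monte Carlo rate and cannot detect instability. In this paper, we consider systems of size $n$ whose sparsity graph comes with a recursive dissection by separators of size $w$. We give a randomized algorithm that certifies stability and then computes the Gramian (in compressed form), the $\mathcal H_2$ cost, its gradient and the $\mathcal H_\infty$ norm in $\widetilde O(nw^2)$ expected bit operations. The hidden factor is polylogarithmic in $n$, the inverse accuracy, and a condition number determined by the stability radius and the mass matrix. No symmetry, passivity or low-rank property is assumed. For banded systems this is, up to the hidden factor, the cost of one frequency sample. The same bound holds for the optimal regulator gain of a stable plant with at most $w$ control inputs, and for its Kalman gain with at most $w$ measurements. On planar meshes and three-dimensional grids the bound is $\widetilde O(n^2)$ and $\widetilde O(n^{7/3})$, respectively. The results are asymptotic, and no numerical experiments are reported.

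## 1 Introduction

Controller synthesis, observer design and damping optimization can all be posed as the minimization of

$$c(\mu)=\tfrac12\|G(\mu)\|_{\mathcal H_2}^2 \tag{1}$$

over the parameters $\mu$ of a linear system $G(\mu)$. The cost and its gradient are determined by Lyapunov equations. For a system of size $n$, dense methods solve these in cubic time [2], or nearly in matrix multiplication time [3]. A single frequency sample is much cheaper when the system is sparse. For bandwidth $w$, it takes $O(nw^2)$ operations.

Den Boef, Maubach, Schilders and van de Wouw [1] exploit this gap. They estimate the gradient from random frequency samples and apply stochastic gradient descent. The price is a Monte Carlo error and an estimator that cannot recognize an unstable system. The same gap leads them to seek a locally optimal low-order observer in place of the Kalman filter.

Other scalable methods need more than sparsity. Low-rank solvers [4] need rapidly decaying singular values of the Gramian. Banded approximations [5, 6] work for well-conditioned equations. Hierarchical solvers [7, 8] have rank bounds that deteriorate when many poles line the imaginary axis. For vibrational systems with few dampers, the cost can be evaluated in quadratic time after cubic preprocessing [9]. The nearly linear eigensolvers of [10, 11] apply to Hermitian matrices. None of these methods has a nearly linear worst-case bound for a lightly damped, non-normal banded system.

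In this work, we show that for banded systems the gap is at most polylogarithmic. The contributions concern systems with a given dissection of width $w$ (Definition 1), and all bounds hide factors polylogarithmic in the size, the accuracy and the condition number.

1. We show that the inverse of a uniformly invertible sparse pencil can be integrated over an interval in $\widetilde O(nw^2)$ bit operations (Theorem 7 and Corollary 8).
2. At the same cost, we solve the Lyapunov equation of a stable system and compute the derivatives of (1) with respect to all its nonzero entries (Theorem 10). The numbers of inputs and outputs may be proportional to $n$. A stability certificate and the $\mathcal H_\infty$ norm follow by classical reductions.
3. At the same cost, we compute the globally optimal regulator gain for at most $w$ control inputs, given a stabilizing gain and a detectability margin (Theorem 11). Stable plants satisfy these two conditions. The Kalman gain follows by duality.

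The method builds on nested dissection [12, 13] and selected inversion [14]. It uses nested reduced bases for substructures, as in multilevel substructuring [15]. It pairs larger substructures with narrower frequency windows, as in butterfly algorithms [16]. The key additional ingredient is a bound on the number of windows that holds for arbitrary pencils and uses no information about their poles (Lemma 5).

Section 2 formulates the problem, and Section 3 recalls nested dissection. The method is developed in Section 4, and its guarantees are given in Section 5. Section 6 describes the implementation. Examples and concluding remarks follow in Sections 7 and 8. The two longer proofs are in the appendices.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $M[V,V']$ for a submatrix and $\oplus$ for a block-diagonal sum. An *isometry* is a matrix with orthonormal columns. A *pencil* is a function $T_0+tT_1$ of $t\in[-1,1]$. For a matrix function, $\|Y\|_{L^2}^2=\int_{-1}^1\|Y\|_F^2\,dt$. We fix $\theta\in(2,3]$ such that $N\times N$ matrices can be multiplied stably in $O(N^\theta)$ operations. Classical multiplication gives $\theta=3$, and $\theta=2.38$ is also admissible [21]. The notation $\widetilde O$ hides a polynomial in the logarithms of the size, accuracy and conditioning parameters of the statement at hand. Running times are expected numbers of bit operations. Randomness affects only the running time, and the outputs are always correct.

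## 2 Problem formulation

We consider the real system

$$E\dot x=Ax+Bu,\qquad y=Cx,\qquad G(s)=C(sE-A)^{-1}B. \tag{2}$$

Its states, inputs and outputs are called *indices*, and $n\ge2$ is their total number.

**Definition 1.** A *dissection of width* $w\le n$ consists of a rooted tree and a partition of the indices into possibly empty sets $S_v$, one for each node $v$, with $|S_v|\le w$. Every node has zero or two children, the depth is $h=O(\log n)$, and the number of nodes is $\nu=O((n/w)\log n)$.

A pair of indices is *selected* if their nodes coincide or one is an ancestor of the other. A matrix is *compatible* if all its nonzero entries lie at selected pairs.

**Assumption 2.** A dissection of width $w$ is given for which $E,A,B,C$ are compatible. These matrices have norm at most one, and their entries are given in binary.

Dissections are obtained by recursively removing balanced separators. Bandwidth or treewidth $k$ gives $w=O(k)$. Planar graphs give $w=O(\sqrt n)$, and three-dimensional grids give $w=O(n^{2/3})$ [13].

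Any $O(w)$ indices with dense rows and columns can be placed in the root. This accommodates dense ports and the states of a low-order controller. We also use block matrices on a bounded number of copies of the indices. Each copy is placed in the node of its original, so the width remains $O(w)$.

**Definition 3.** The condition number of (2) is

$$\kappa(E,A)=\max\Big\{\|E^{-1}\|,\ \sup_{\omega\in\mathbb R}\|(i\omega E-A)^{-1}\|\Big\}.$$

For a stable system, the second term is the inverse of the complex stability radius. Light damping and fine meshes make it large, so a useful bound should depend only on its logarithm. This leads to the following question:

*Can the cost (1), its gradient and the optimal gains be computed to high accuracy at the cost of one elimination of width $w$, up to polylogarithmic factors?*

## 3 Nested dissection at a single frequency

We recall three standard identities in the form needed later. Let $H$ be compatible and Hermitian with $\|H\|\le2$, and let $0<\eta<1$. Put $P^\pm=H\mp i\eta I$ and $P=P^+$. Then $\|P^\pm\|\le3$, and

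$$\|(Z^*P^\pm Z)^{-1}\|\le1/\eta\quad\text{for every isometry }Z. \tag{3}$$

Let $V_v$ be the union of the sets $S_u$ in the subtree of $v$. Let $\partial_v$ be their union over the strict ancestors of $v$. Then $|S_v\cup\partial_v|\le p:=(h+1)w$. Write $P_v^\pm=P^\pm[V_v,V_v]$. The *boundary responses* of $v$ are

$$Y_v^\pm=-(P_v^\pm)^{-1}H[V_v,\partial_v],\qquad Y_v=[\,Y_v^+\ \ Y_v^-\,].$$

They satisfy $\|Y_v^\pm\|\le2/\eta$.

**Nesting.** Let $v_1,v_2$ be the children of $v$. Then $H[V_{v_1},V_{v_2}]=0$ and $\partial_{v_k}=S_v\cup\partial_v$. Hence

$$Y_v^\pm[V_{v_k},:]=Y_{v_k}^\pm\begin{bmatrix}Y_v^\pm[S_v,:]\\ I\end{bmatrix}, \tag{4}$$

and the last factor has norm at most $3/\eta$.

**Galerkin approximation.** For an isometry $Z$ with rows indexed by $V_v$, put

$$\widehat Y^\pm=-(Z^*P_v^\pm Z)^{-1}Z^*H[V_v,\partial_v],\qquad \widehat Y=[\,\widehat Y^+\ \ \widehat Y^-\,]. \tag{5}$$

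The error $Y_v^\pm-Z\widehat Y^\pm$ equals $\big(I-Z(Z^*P_v^\pm Z)^{-1}Z^*P_v^\pm\big)(I-ZZ^*)Y_v^\pm$. By (3),

$$\|Y_v-Z\widehat Y\|_F\le\frac4\eta\,\|(I-ZZ^*)Y_v\|_F. \tag{6}$$

**Telescoping.** Put $\Delta_v=P_v^{-1}$ at a leaf. At any other node, block elimination gives

$$\Delta_v:=P_v^{-1}-(P_{v_1}^{-1}\oplus P_{v_2}^{-1}\oplus0)=\Psi^+\Sigma^{-1}(\Psi^-)^*, \tag{7}$$

where

$$\Psi^\pm=\begin{bmatrix}Y_{v_1}^\pm[:,S_v]\\ Y_{v_2}^\pm[:,S_v]\\ I\end{bmatrix},\qquad \Sigma=P[S_v,V_v]\,\Psi^+ .$$

Extending each $\Delta_v$ by zeros, we have $P^{-1}=\sum_v\Delta_v$.

## 4 Extending nested dissection to all frequencies

Two difficulties arise when the frequency varies. Substructures of a well-conditioned non-normal system can be singular, and their responses can contain many sharp resonances. We treat these in turn.

### 4.1 Reduction to Hermitian pencils

Let $\beta\ge2$. We call $F(t)$ a *$\beta$-product* if it is a product of a bounded number of compatible pencils and inverses of compatible pencils, in which all coefficients have norm at most $\beta$, as do all the inverses on $[-1,1]$.

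**Lemma 4.** For every $\beta$-product $F$ one can form a number $1\le\sigma=O(\beta)$ and a compatible Hermitian pencil $H(t)$, with coefficients of norm at most one, such that a block of $\sigma^{-1}(H(t)-i\eta I)^{-1}$ is within $\eta\beta^{O(1)}$ of $F(t)$ on $[-1,1]$.

*Proof.* Inserting identity factors, write $F=M_1^{-1}L_1M_2^{-1}\cdots L_{k-1}M_k^{-1}$. Let $T$ be block bidiagonal with diagonal blocks $M_j$ and superdiagonal blocks $-L_j$. Then $F$ is the $(1,k)$ block of $T^{-1}$, and $\|T^{-1}\|\le\beta^{O(1)}$. Let $\sigma\ge1$ bound the coefficient norms of $T$, and put

$$H=\sigma^{-1}\begin{bmatrix}0&T\\T^*&0\end{bmatrix}.$$

Then $\sigma T^{-1}$ is a block of $H^{-1}$, and $\|(H-i\eta I)^{-1}-H^{-1}\|\le\eta\|H^{-1}\|^2$. ∎

From now on $H(t)=H_0+tH_1$ is a compatible Hermitian pencil with $\|H_0\|,\|H_1\|\le1$, and the objects of Section 3 are functions of $t$. Both coefficients may be indefinite, so in general they cannot be diagonalized simultaneously.

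### 4.2 A bound on the number of frequency windows

For a matrix function $Y$ and an interval $J$, let $\operatorname{tail}_r(Y;J)^2$ be the sum of all but the $r$ largest eigenvalues of $\int_JYY^*dt$. By the singular value decomposition, $\operatorname{tail}_r(Y;J)$ is the $L^2(J)$ distance from $Y$ to the functions whose columns stay in a fixed subspace of dimension at most $r$. Equivalently, these are the functions whose rows span a function space of dimension at most $r$. In particular, $\operatorname{tail}_r$ is 1-Lipschitz in $Y$.

The proof of the next lemma compresses multiplication by $t$, as in the construction of Gauss quadrature. It then uses a far-field expansion, as in the fast multipole method [17].

**Lemma 5.** Let $T_0,T_1\in\mathbb C^{l\times(l+k)}$, with $T_0$ of full row rank. Let $Y$ be a continuous matrix function with $(T_0+tT_1)Y(t)=0$ on $[-1,1]$. Then there are real numbers $\lambda_1,\dots,\lambda_d$, with $d\le l+k$, such that

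$$\operatorname{tail}_{m(J)+kq}(Y;J)\le2^{-q}\sqrt d\,\|Y\|_{L^2}$$

for every integer $q\ge1$ and every interval $J=[t_J-\rho,t_J+\rho]\subseteq[-1,1]$. Here $m(J)$ is the number of $j$ with $|\lambda_j-t_J|<2\rho$.

*Proof.* Let $\mathcal M$ be the span of the rows of $Y$, with the $L^2$ inner product. Let $\mathcal N$ be the space of constant row vectors $a$ with $aY\equiv0$. Then $d:=\dim\mathcal M=l+k-\dim\mathcal N$.

We first show that $\mathcal M_0=\{f\in\mathcal M: tf\in\mathcal M\}$ has codimension at most $k$ in $\mathcal M$. Consider the map $b\mapsto bT_1Y$ on row vectors of length $l$. Its image lies in $\mathcal M_0$, because $t\,bT_1Y=-bT_0Y$. If $b$ is in its kernel, the same identity gives $bT_0\in\mathcal N$. Since $b\mapsto bT_0$ is injective, the kernel has dimension at most $\dim\mathcal N$. Hence $\dim\mathcal M_0\ge l-\dim\mathcal N=d-k$.

Let $\Lambda f$ be the orthogonal projection of $tf$ onto $\mathcal M$. The operator $\Lambda$ is self-adjoint on $\mathcal M$. Let $g_j$ be an orthonormal eigenbasis, with eigenvalues $\lambda_j$. The map $f\mapsto tf-\Lambda f$ vanishes on $\mathcal M_0$. Its range $\mathcal R$ therefore has dimension at most $k$, and it contains every $(t-\lambda_j)g_j$.

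Suppose $|\lambda_j-t_J|\ge2\rho$, and put $z=(t-t_J)/(\lambda_j-t_J)$. Then $|z|\le\frac12$ on $J$, and

$$(1-z^q)\,g_j=\frac{1+z+\dots+z^{q-1}}{t_J-\lambda_j}\,(t-\lambda_j)g_j\ \in\ \mathcal R+t\mathcal R+\dots+t^{q-1}\mathcal R .$$

So $g_j$ is within $2^{-q}$ of this space in $L^2(J)$. Adjoin the remaining $m(J)$ eigenfunctions. The resulting space has dimension at most $m(J)+kq$. Every $f=\sum_ja_jg_j$ is within $2^{-q}\sum_j|a_j|\le2^{-q}\sqrt d\,\|f\|_{L^2}$ of it. Apply this to each row of $Y$ and sum the squares. ∎

A *dyadic interval* is obtained from $[-1,1]$ by repeated bisection.

**Lemma 6.** Let $q\ge1$, $r=2p(q+1)$ and $\ell=\lceil\log_2(4/\eta)\rceil$. For each node $v$, the bound

$$\operatorname{tail}_r(Y_v;J)\le20\,n\,2^{-q}/\eta \tag{8}$$

fails for at most $4\ell(|V_v|/p+1)$ dyadic intervals $J$. All of them have half-length greater than $\eta/4$.

*Proof.* It suffices to bound $\operatorname{tail}_{p(q+1)}(Y_v^\pm;J)$ by $10\sqrt2\,n2^{-q}/\eta$ for each sign.

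Suppose $J$ has half-length at most $\eta/4$. On the complex disc $|t-t_J|\le\eta/2$, the function $Y_v^\pm$ is analytic and has norm at most $5/\eta$. Its first $q$ Taylor terms approximate it on $J$ within $10\cdot2^{-q}/\eta$. Their columns span a space of dimension at most $pq$. This gives the bound.

For the other $\ell$ dyadic lengths, apply Lemma 5 to the pencil $P^\pm[V_v,V_v\cup\partial_v]$ and to $Y_v^\pm$ stacked on $I$. The rank hypothesis follows from (3). Here $k\le p$ and $d\le\min\{n,|V_v|+p\}$, and the stacked function has $L^2$ norm at most $3\sqrt{2n}/\eta$. So the bound holds whenever $m(J)\le p$.

Each $\lambda_j$ is counted by at most two dyadic intervals of a given length. For each length and sign, at most $2d/p$ intervals therefore have $m(J)>p$. ∎

### 4.3 Nested bases on frequency windows

Given an accuracy $\varepsilon$, set

$$\tau_h=\frac{\varepsilon\eta^6}{3000\,\nu},\qquad \tau_{j-1}=\frac{\eta^3}{480}\,\tau_j,\qquad q=\Big\lceil\log_2\frac{80n}{\eta\tau_0}\Big\rceil,\qquad r=2p(q+1). \tag{9}$$

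Since $h=O(\log n)$, the number $q$ is polylogarithmic and $r=\widetilde O(w)$.

Each node $v$ receives a dyadic partition $\mathcal P_v$ of $[-1,1]$. Each $J\in\mathcal P_v$ receives two isometries,

$$Z_{v,J}=Q_{v_1,J_1}\oplus Q_{v_2,J_2}\oplus I_{S_v},\qquad Q_{v,J}=Z_{v,J}U_{v,J}. \tag{10}$$

Here $J_k\in\mathcal P_{v_k}$ contains $J$, and $Z_{v,J}=I$ at a leaf. The isometry $U_{v,J}$ has at most $r$ columns and retains the dominant directions of the Galerkin response (5) on $J$. If $r$ directions do not meet the tolerance, $J$ is bisected.

The integral of $P^{-1}$ is approximated by

$$\widetilde\Gamma=\sum_v\sum_{J\in\mathcal P_v}Z_{v,J}D_{v,J}Z_{v,J}^*, \tag{11}$$

with each term extended by zeros. Suppressing the interval subscripts,

$$D_{v,J}=\int_J\Big[(Z_v^*P_vZ_v)^{-1}-\big((Q_{v_1}^*P_{v_1}Q_{v_1})^{-1}\oplus(Q_{v_2}^*P_{v_2}Q_{v_2})^{-1}\oplus0\big)\Big]dt. \tag{12}$$

The subtracted term is absent at a leaf. The matrices $U_{v,J}$ and $D_{v,J}$ have dimensions $\widetilde O(w)$. The tall matrices $Z_{v,J}$ and $Q_{v,J}$ are never formed.

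## 5 Accuracy and complexity guarantees

An *$\varepsilon$-representation* of a matrix $\Gamma$ is a data structure of $\widetilde O(nw)$ bits with two properties. It lists all selected entries of $\Gamma$ within $\varepsilon$. Given a vector $b$ with $\|b\|\le1$, it returns $\Gamma b$ within $\varepsilon$ in time $\widetilde O(nw)$.

**Theorem 7.** Let $H_0,H_1$ be Hermitian, of norm at most one, and compatible with a given dissection of width $w$. Let $\eta,\varepsilon\in(0,1)$. An $\varepsilon$-representation of

$$\Gamma=\int_{-1}^1(H_0+tH_1-i\eta I)^{-1}dt$$

can be computed in time $\widetilde O(nw^{\theta-1})$.

*Proof.* The algorithm is given in Section 6 and analyzed in Appendix A. ∎

**Corollary 8.** The same holds for $\int_{-1}^1F(t)\,dt$, for every $\beta$-product $F$.

*Proof.* Apply Lemma 4 with $\eta=\varepsilon\beta^{-O(1)}$. ∎

Theorem 7 does not assume that $H(t)$ is invertible, so it can also test invertibility.

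**Corollary 9.** Let $T$ be a compatible square pencil of size $n'=O(n)$ with coefficients of norm at most one. Let $\beta\ge1$ and $\eta=1/(40n'\beta^2)$. There is a test, running in time $\widetilde O(nw^{\theta-1})$, that passes if $\sigma_{\min}(T(t))\ge1/\beta$ on $[-1,1]$ and fails if $\sigma_{\min}(T(t))\le\eta$ somewhere.

*Proof.* For $H=\begin{bmatrix}0&T\\T^*&0\end{bmatrix}$ we have

$$\operatorname{Im}\operatorname{tr}\Gamma=\int_{-1}^1\sum_j\frac{2\eta}{\sigma_j(T(t))^2+\eta^2}\,dt.$$

In the first case this is at most $4n'\eta\beta^2=1/10$. In the second case, $\sigma_{\min}\le2\eta$ on an interval of length $\eta$, so it is at least $2/5$. Diagonal entries are selected, so we can compute the trace within $1/10$ and compare with $1/4$. ∎

We can now answer the question of Section 2.

**Theorem 10.** Let Assumption 2 hold, and let $\kappa\ge2$ and $\varepsilon\in(0,1)$ be given. In time $\widetilde O(nw^{\theta-1})$, an algorithm either correctly reports that $\kappa(E,A)>\kappa$, or certifies that $\kappa(E,A)$ is finite and returns the number of unstable eigenvalues of $E^{-1}A$. If that number is zero, it also returns:

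1. an $\varepsilon$-representation of the solution $X$ of $AXE^T+EXA^T+BB^T=0$;
2. the cost $c=\frac12\|G\|_{\mathcal H_2}^2$ and its derivatives with respect to all selected entries of $E,A,B,C$, each within $\varepsilon$;
3. the norm $\|G\|_{\mathcal H_\infty}$ within $\varepsilon$.

*Proof.* Let $R(\omega)=(i\omega E-A)^{-1}$, and define the pencils

$$M_{\rm lo}(t)=itE-A,\qquad M_{\rm hi}(t)=iE-tA.$$

Then $R(t)=M_{\rm lo}(t)^{-1}$ and $R(1/t)=tM_{\rm hi}(t)^{-1}$.

*Conditioning.* Suppose $\kappa(E,A)\le\kappa$. Then $\sigma_{\min}(M_{\rm lo})\ge1/\kappa$ and

$$\sigma_{\min}(M_{\rm hi}(t))\ge\max\{|t|/\kappa,\ 1/\kappa-|t|\}\ge1/(2\kappa^2).$$

Apply Corollary 9 to both pencils with $\beta=2\kappa^2$. If either test fails, then $\kappa(E,A)>\kappa$. Otherwise both inverses, and hence $\kappa(E,A)$, are bounded by $\kappa'=160n\kappa^4$.

*Eigenvalue count.* Write $\langle F\rangle=\frac1{2\pi}\int_{\mathbb R}F\,d\omega$. We have $\operatorname{tr}R(E+A)=\sum_\lambda(1+\lambda)/(i\omega-\lambda)$, summed over the eigenvalues of $E^{-1}A$. By residues, the number of unstable eigenvalues is

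$$-\operatorname{tr}\big\langle(1+i\omega)^{-1}R\,(E+A)\big\rangle .$$

*Gramian, cost and gradient.* Suppose the system is stable, and write $G=CRB$. Then $X=\langle RBB^TR^*\rangle$ and $c=\frac12\operatorname{tr}\langle GG^*\rangle$. From $dR=R(dA-i\omega\,dE)R$ we obtain

$$\nabla_Ac=\operatorname{Re}\langle R^*C^TGB^TR^*\rangle,\qquad \nabla_Ec=\operatorname{Re}\langle i\omega R^*C^TGB^TR^*\rangle,$$

$$\nabla_Bc=\operatorname{Re}\langle R^*C^TG\rangle,\qquad \nabla_Cc=\operatorname{Re}\langle GB^TR^*\rangle .$$

On $|\omega|\le1$, every integrand above is an $O(\kappa')$-product. On $|\omega|\ge1$, substitute $\omega=1/t$. Each factor $R$, $R^*$ or $(1+i\omega)^{-1}$ becomes $t$ times the inverse of a pencil. A factor $\omega$ contributes $t^{-1}$, and the Jacobian contributes $t^{-2}$. The total power of $t$ is nonnegative in every case, so the integrand is again an $O(\kappa')$-product. Corollary 8, with accuracy $\varepsilon/(10n)$, gives the count and items 1 and 2.

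*The $\mathcal H_\infty$ norm.* We use the bisection of [18]. For $\gamma>0$ and $(M,\phi)=(M_{\rm lo},1)$ or $(M_{\rm hi},t)$, consider the compatible pencil

$$T_\gamma=\begin{bmatrix}M&0&-\phi B&0\\0&M^*&0&-\phi C^T\\0&-B^T&\gamma I&0\\-C&0&0&\gamma I\end{bmatrix}.$$

Eliminating the first two blocks leaves $\begin{bmatrix}\gamma I&-G^*\\-G&\gamma I\end{bmatrix}$.

If $\|G\|_{\mathcal H_\infty}\ge\gamma$, one of the two pencils is singular somewhere, because $G$ is continuous and vanishes at infinity. If $\|G\|_{\mathcal H_\infty}\le\gamma-\varepsilon/4$, both inverses are bounded by $(\kappa'/\varepsilon)^{O(1)}$. After scaling, Corollary 9 distinguishes these cases. Since $\|G\|_{\mathcal H_\infty}\le\kappa'$, a total of $O(\log(\kappa'/\varepsilon))$ bisection steps suffices. ∎

If $\mu$ enters only through selected entries, the chain rule turns item 2 into $\nabla c(\mu)$. A descent method can also apply Theorem 10 to each trial point and reject those not certified as stable. All accepted iterates are then stable, whatever the step size.

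The next theorem removes the restriction to fixed-order designs. Let $u=-K_\star x$ be the stabilizing feedback that minimizes $\int_0^\infty(\|y\|^2+\|u\|^2)\,dt$.

**Theorem 11.** Let Assumption 2 hold with all inputs in the root, so that there are at most $w$ of them. Let $\kappa\ge2$, $\varepsilon\in(0,1)$ and a gain $K_0$ be given such that:

1. $(E,A-BK_0)$ is stable, $\kappa(E,A-BK_0)\le\kappa$ and $\|K_0\|\le\kappa$;
2. $\sigma_{\min}\begin{bmatrix}i\omega E-A\\C\end{bmatrix}\ge1/\kappa$ for all real $\omega$.

Then a stabilizing gain $K$ with $\|K-K_\star\|\le\varepsilon$ can be computed in time $\widetilde O(nw^{\theta-1})$.

*Proof.* See Appendix B. ∎

For a stable plant with $\kappa(E,A)\le\kappa$, both conditions hold with $K_0=0$. The number of outputs is unrestricted, so $C=I$ is allowed.

## 6 Algorithmic implementation

The construction of Section 4.3 is summarized below. The *height* of a node is its largest distance to a leaf of its subtree.

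> **Algorithm 1** (integration of a sparse inverse)
>
> Process the nodes $v$ with children before parents. Let $j$ be the height of $v$.
>
> 1. Start from the common refinement of $\mathcal P_{v_1}$ and $\mathcal P_{v_2}$, or from $\{[-1,1]\}$ at a leaf.
> 2. For each pending interval $J$, with $Z$ as in (10), assemble $Z^*H_a[V_v,V_v]Z$ and $Z^*H_a[V_v,\partial_v]$ for $a=0,1$.
> 3. Compute $W=\int_J\widehat Y\widehat Y^*dt$ from (5). If $W$ has size at most $r$, set $U=I$. Otherwise compute an isometry $U$ with $r$ columns that nearly maximizes $\operatorname{tr}U^*WU$.
> 4. If the computed value of $\operatorname{tr}(I-UU^*)W$ exceeds $\tau_j^2$, bisect $J$ and return both halves to step 2.
> 5. Otherwise accept $J$ into $\mathcal P_v$. Store $U$, $D_{v,J}$, and the matrices of step 2 with $Q=ZU$ in place of $Z$.

Step 2 needs only the matrices stored by the children and the entries $H_a[S_v,S_v\cup\partial_v]$.

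### 6.1 Dense subproblems

We use the following result [3, Theorem 1.6]. Given an $N\times N$ matrix $M$ with $\|M\|\le1$ and $N\ge28$, a randomized algorithm using $\widetilde O(N^\theta)$ bit operations returns, with probability at least $1/2$, a diagonal $\Lambda$ and an invertible $V$ with

$$\|M-V\Lambda V^{-1}\|\le\delta',\qquad \|V\|\|V^{-1}\|\le32N^{2.5}/\delta'. \tag{13}$$

Inverses and polar factors can be computed by Newton–Schulz iterations. The number of multiplications is logarithmic in the condition number and the accuracy, so polylogarithmic working precision suffices. We can therefore check (13) in the Frobenius norm, at the loss of a factor polynomial in $N$, and repeat until the check succeeds.

**Lemma 12.** For $N\ge28$, the following can be computed within $\delta$ in time $\widetilde O(N^\theta)$:

1. the integral $\int_JT(t)^{-1}dt$, for a dyadic interval $J$ of length at least $1/\beta$ and an $N\times N$ pencil whose coefficients, and whose inverse on $J$, have norm at most $\beta$;
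2. for Hermitian $W$ with $\|W\|\le\beta$ and $r<N$, an isometry $U$ with $r$ columns such that $\operatorname{tr}U^*WU$ is within $\delta$ of its maximum.

*Proof.* For item 1, put $M=T(t_J)^{-1}T_1$, so that $T(t_J+s)^{-1}=(I+sM)^{-1}T(t_J)^{-1}$. The first factor has norm at most $2\beta^2$. Using (13) after scaling, replace $M$ by $V\Lambda V^{-1}$ with error $\delta'=\delta/(N\beta)^{O(1)}$. This changes the integral by at most $\delta/2$. It also ensures $|1+s\lambda|\ge1/(4\beta^2)$ for each diagonal entry $\lambda$ of $\Lambda$. It remains to evaluate

$$\int_{-\rho}^{\rho}\frac{ds}{1+s\lambda}=\frac{\log(1+\rho\lambda)-\log(1-\rho\lambda)}{\lambda}$$

to polylogarithmically many digits. We use principal logarithms, or the power series if $|\rho\lambda|\le\frac12$.

For item 2, approximate $W$ by $\widetilde W=V\Lambda V^{-1}$ within $\delta'$. Select the $r$ eigenvalues of largest real part, and let $U$ be the polar factor of the corresponding columns of $V$. Its range is invariant under $\widetilde W$, so $\operatorname{tr}U^*\widetilde WU$ is the sum of the selected eigenvalues. By the Bauer–Fike theorem and continuity, the eigenvalues of $\widetilde W$ and $W$ can be matched within $2N\delta'$. Hence $\operatorname{tr}U^*WU$ is within $3N^2\delta'$ of its maximum. ∎

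Smaller pencils are padded with an identity block. Item 2 is needed only for $N>r$, and $r\ge28$ by (9). Item 1 gives $D_{v,J}$ directly. It also gives $W$, because $\widehat Y^\pm(\widehat Y^\pm)^*$ is a block of the inverse of a bidiagonal pencil, as in the proof of Lemma 4.

### 6.2 Evaluating the representation

To compute $\widetilde\Gamma b$, first form all vectors $Z_{v,J}^*b[V_v]$ from the leaves upward, using (10). Multiply them by $D_{v,J}$, and run the adjoint recursion downward. This costs $\widetilde O(w^2)$ for each pair $(v,J)$.

For the selected entries, put $\Gamma_{v,J}=D_{v,J}$ at the root. For a child $v_1$ of $v$ and $J_1\in\mathcal P_{v_1}$, put

$$\Gamma_{v_1,J_1}=(D_{v_1,J_1}\oplus0)+(U_{v_1,J_1}\oplus I)\Big(\sum_{J\in\mathcal P_v,\ J\subseteq J_1}\Gamma'_{v,J}\Big)(U_{v_1,J_1}\oplus I)^*.$$

The prime deletes the rows and columns belonging to the other child.

By induction, $\sum_J(Z_{v,J}\oplus I)\Gamma_{v,J}(Z_{v,J}\oplus I)^*$ is the contribution of $v$ and its ancestors to (11), restricted to $V_v\cup\partial_v$. No other node contributes to a row or column in $S_v$. The entries between $S_v$ and $S_v\cup\partial_v$ can therefore be read from $\sum_J\Gamma_{v,J}$. This costs $\widetilde O(w^\theta)$ for each pair $(v,J)$.

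### 6.3 Computational cost

With classical matrix multiplication, the bounds compare as follows.

| Structure | One factorization of $i\omega E-A$ | Dense solver | Theorems 10 and 11 |
|---|---|---|---|
| Fixed bandwidth or treewidth | $O(n)$ | $O(n^3)$ | $\widetilde O(n)$ |
| Bandwidth $w$ | $O(nw^2)$ | $O(n^3)$ | $\widetilde O(nw^2)$ |
| Planar mesh | $O(n^{3/2})$ | $O(n^3)$ | $\widetilde O(n^2)$ |
| Three-dimensional grid | $O(n^2)$ | $O(n^3)$ | $\widetilde O(n^{7/3})$ |

With $\theta=2.38$, the last two exponents in the final column become $1.69$ and $1.92$.

The dependence on $w$ reflects the cost of matrix multiplication. For $E=I$ and $A=-I$ we have $\nabla_Cc=\frac12CBB^T$. Take $C$ and $B$ block diagonal, with blocks proportional to $[\,C_1\ \ 0\,]$ and $[\,B_1^T\ \ I\,]^T$. The gradient then contains $\Omega(n/w)$ independent products $C_1B_1$ of matrices of size $\Theta(w)$.

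## 7 Examples

### 7.1 Full-order observer design

Let $E\dot x=Ax+Bd$ be stable, with measurement $y=Cx+e$, where $d$ and $e$ are independent unit white noises. Suppose Assumption 2 holds with the measurements in the root. Theorem 11, applied to $(E^T,A^T,C^T,B^T)$, approximates the gain $L=K_\star^T$ of the Kalman filter

$$E\dot{\hat x}=A\hat x+L(y-C\hat x).$$

The process noise may act on every state. For fixed $w$ and $\kappa(E,A)$ polynomial in $n$, the globally optimal observer is thus obtained in time $\widetilde O(n)$.

### 7.2 A chain with one damper

Let $A_0$ be the skew-symmetric tridiagonal $N\times N$ matrix with superdiagonal entries $\frac14$. Put $E=I$ and $A=A_0-\frac12e_1e_1^T$. This models a lossless wave guide damped at one end. For $B=C^T=e_1$, both Gramians equal $I$, so neither has a low-rank approximation.

Nevertheless, $\kappa(E,A)=O(N^7)$. To see this, let $x$ be a unit vector with $\delta=\|(i\omega I-A)x\|\le1$. The energy balance gives $|x_1|^2\le2\delta$, and hence $\|(i\omega I-A_0)x\|\le2\sqrt\delta$. The eigenvalue gaps of $A_0$ are $\Omega(N^{-2})$, so $x$ is within $O(N^2\sqrt\delta)$ of a unit eigenvector. Every unit eigenvector has a first component of modulus $\Omega(N^{-3/2})$. It follows that $\delta=\Omega(N^{-7})$.

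Theorems 10 and 11 therefore run in time $\widetilde O(N)$ on this chain. This remains true for any fixed number of arbitrary normalized inputs, with either a fixed number of outputs or $C=I$.

## 8 Concluding remarks

For systems with small separators, high-accuracy $\mathcal H_2$ gradients, stability certificates and optimal gains cost only a polylogarithmic factor more than one elimination of the same width. Damping and non-normality enter only through the logarithm of the condition number.

The result has several limits. The hidden factor has high degree, and the working precision is polylogarithmic rather than fixed, so practical efficiency is not established. The bounds give no benefit when the condition number is exponential in $n$. A sparse realization is required, so the non-realizable dynamics allowed in [1] are not covered. For fixed-order designs we obtain gradients, with no claim of global optimality.

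Two questions remain open. The first is whether the cost on meshes can be reduced to that of one factorization. The second is whether Theorem 11 extends to a number of inputs proportional to $n$.

## Appendix A. Accuracy and cost of the integration

We prove Theorem 7. The bases (10) are defined by the exact isometries $U$ of Lemma 12, of which the algorithm stores approximations.

In Step 4 we choose the precision so that $\operatorname{tr}(I-UU^*)W$ is within $\tau_0^2/8$ of its minimum and is evaluated within $\tau_0^2/8$. At a node of height $j$, the acceptance test then has two properties:

- **(A1)** If $J$ is accepted, then $\int_J\|(I-UU^*)\widehat Y\|_F^2\,dt\le2\tau_j^2$.
- **(A2)** If $\operatorname{tail}_r(\widehat Y;J)\le\tau_j/2$, then $J$ is accepted.

**Step 1 · Local accuracy.** Regard $Z_v$ and $Q_v$ as piecewise constant functions of $t$. Define

$$a_v(t)=\|(I-Q_vQ_v^*)Y_v\|_F,\qquad e_v=\|a_v\|_{L^2},\qquad g_v=\|Y_v-Z_v\widehat Y\|_{L^2}.$$

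We prove the following statements by induction on the height $j$ of $v$:

- $g_v\le\tau_j/4$;
- only intervals that violate (8) are bisected at $v$;
- all intervals of $\mathcal P_v$ have half-length greater than $\eta/8$;
- $e_v\le5\tau_j/\eta$.

At a leaf, $g_v=0$. At any other node, $Z_v$ is determined by the children, and (4), (6) and (9) give

$$g_v\le\frac{12}{\eta^2}(e_{v_1}+e_{v_2})\le\frac{120\,\tau_{j-1}}{\eta^3}=\frac{\tau_j}4 .$$

Let $J$ be a tested interval that satisfies (8). Since $Z_v$ is a constant isometry on $J$,

$$\operatorname{tail}_r(\widehat Y;J)\le\operatorname{tail}_r(Y_v;J)+g_v\le\tau_0/4+\tau_j/4\le\tau_j/2 .$$

By (A2), $J$ is accepted. By Lemma 6, only intervals of half-length greater than $\eta/4$ are bisected. This proves the third statement and shows that $|\mathcal P_v|\le8/\eta$.

Finally,

$$(I-Q_vQ_v^*)Y_v=(I-Q_vQ_v^*)(Y_v-Z_v\widehat Y)+Z_v(I-UU^*)\widehat Y .$$

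By (A1), $e_v\le g_v+4\tau_j/\sqrt\eta\le5\tau_j/\eta$.

**Step 2 · Number of intervals.** A dyadic partition has one more element than the number of intervals bisected to form it. Each interval bisected in forming $\mathcal P_v$ violates (8) at $v$ or at a descendant of $v$. Each node lies in at most $h+1$ subtrees. Lemma 6 therefore gives

$$\sum_v|\mathcal P_v|\le\nu+4\ell(h+1)\sum_u\Big(\frac{|V_u|}p+1\Big)\le\nu+4\ell(h+1)\Big(\frac nw+\nu\Big)=\widetilde O(n/w). \tag{14}$$

The number of tested intervals is at most twice this sum.

**Step 3 · Global accuracy.** Let $\widetilde\Delta_v(t)$ be the integrand of (12), multiplied by $Z_v$ on the left and by $Z_v^*$ on the right. At a leaf, $\widetilde\Delta_v=\Delta_v$. At any other node, block elimination in $Z_v^*P_vZ_v$ gives

$$\widetilde\Delta_v=\widetilde\Psi^+\widetilde\Sigma^{-1}(\widetilde\Psi^-)^*.$$

The tilded factors are those of (7), with $Y_{v_k}^\pm$ replaced by its Galerkin approximation in the range of $Q_{v_k}$.

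Put $a=a_{v_1}+a_{v_2}$. By (6), $\|\Psi^\pm-\widetilde\Psi^\pm\|\le4a/\eta$, and hence $\|\Sigma-\widetilde\Sigma\|\le8a/\eta$. The matrices $\Psi^\pm$ and $\widetilde\Psi^\pm$ have norm at most $3/\eta$. The matrices $\Sigma^{-1}$ and $\widetilde\Sigma^{-1}$ are blocks of inverses covered by (3), so they have norm at most $1/\eta$. Therefore

$$\|\Delta_v-\widetilde\Delta_v\|\le\frac{24a}{\eta^3}+\frac{72a}{\eta^5}\le\frac{96a}{\eta^5}.$$

Step 1 and the Cauchy–Schwarz inequality give $\int_{-1}^1a\,dt\le15\tau_h/\eta$. Summing over the nodes,

$$\|\Gamma-\widetilde\Gamma\|\le1440\,\nu\,\tau_h/\eta^6\le\varepsilon/2 .$$

**Step 4 · Rounding and cost.** Round the input, and carry out every dense operation, with absolute error at most $\delta$. The stored projections of $H_0$ and $H_1$ arise from at most $h+1$ rounds of assembly and multiplication by approximate isometries. They differ from the exact projections by at most $\delta\,2^{O(h)}$.

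By (3), $W$ and $D_{v,J}$ are locally Lipschitz in these projections, with constant $(n/\eta)^{O(1)}$. The passes of Section 6.2 have $O(h)$ stages, each of which amplifies errors by at most $(n/\eta)^{O(1)}$. Hence a choice with

$$\log(1/\delta)=O\big((h+1)\log(n/\eta)+\log(1/\tau_0)\big)$$

ensures (A1) and (A2), and adds at most $\varepsilon/2$ to the output error. This precision is polylogarithmic.

By Lemma 12, each tested interval costs $\widetilde O(w^\theta)$, and each accepted interval occupies $\widetilde O(w^2)$ bits. By (14), the total time is $\widetilde O(nw^{\theta-1})$. The storage and the time for a matrix-vector product are $\widetilde O(nw)$. ∎

## Appendix B. Computation of the optimal gain

We prove Theorem 11 using Kleinman's iteration [19]. Put $F=E^{-1}A$ and $\mathcal B=E^{-1}B$. The hypotheses give stabilizability and exclude unobservable imaginary eigenvalues. So the equation

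$$F^TX+XF-X\mathcal B\mathcal B^TX+C^TC=0$$

has a stabilizing solution $X_\star\succeq0$, and $K_\star=\mathcal B^TX_\star$ [20]. Write $F_k=F-\mathcal BK_k$ and $F_\star=F-\mathcal BK_\star$. The iteration is

$$F_k^TX_k+X_kF_k+C^TC+K_k^TK_k=0,\qquad K_{k+1}=\mathcal B^TX_k. \tag{15}$$

It is classical that every $F_k$ is stable and that $X_0\succeq X_1\succeq\dots\succeq X_\star$ [19, 20].

**Step 1 · Uniform conditioning.** The frequency integral for $X_0$ gives $\|X_0\|\le\kappa^{O(1)}$. Hence all gains have norm $\kappa^{O(1)}$.

Let $x$ be a unit vector and $z=(i\omega I-F_k)x$. By (15),

$$\|Cx\|^2+\|K_kx\|^2=2\operatorname{Re}x^*X_kz\le2\|X_0\|\|z\|.$$

The second hypothesis, together with $\|E\|\le1$ and $\|\mathcal B\|\le\kappa$, yields

$$1/\kappa\le\|(i\omega I-F)x\|+\|Cx\|\le\|z\|+(\kappa+1)\sqrt{2\|X_0\|\|z\|}.$$

Thus $\|(i\omega I-F_k)^{-1}\|\le\kappa^{O(1)}$, uniformly in $k$ and $\omega$. The same argument applies to $F_\star$.

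**Step 2 · Number of iterations.** We combine Kalman's return-difference identity with Bode's integral. Put

$$\Xi=X_k-X_\star,\qquad D=K_{k+1}-K_k,\qquad \Phi_k=\operatorname{tr}\mathcal B^T(X_k-X_\star)\mathcal B.$$

Subtracting the defining equations gives

$$F_\star^T\Xi+\Xi F_\star-\Xi\mathcal B\mathcal B^T\Xi=-D^TD, \tag{16}$$

$$F_{k+1}^T(X_k-X_{k+1})+(X_k-X_{k+1})F_{k+1}=-D^TD. \tag{17}$$

Let $R_\star=(i\omega I-F_\star)^{-1}$ and $\Theta=I+\mathcal B^T\Xi R_\star\mathcal B$. By (16),

$$\Theta^*\Theta=I+(DR_\star\mathcal B)^*(DR_\star\mathcal B).$$

By Step 1, the eigenvalues $s_j(\omega)$ of $\Theta^*\Theta$ lie in $[1,\bar s]$, where $\bar s=\kappa^{O(1)}$ does not depend on $k$.

Since $F_{k+1}=F_\star-\mathcal B\mathcal B^T\Xi$, we have $(i\omega I-F_{k+1})^{-1}\mathcal B=R_\star\mathcal B\Theta^{-1}$. Equation (17) and Parseval's identity then give

$$\Phi_k-\Phi_{k+1}=\frac1{2\pi}\int_{\mathbb R}\sum_j\big(1-1/s_j\big)\,d\omega. \tag{18}$$

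Moreover, $\det\Theta=\det(i\omega I-F_{k+1})/\det(i\omega I-F_\star)$. For $\lambda,\lambda'$ in the open left half-plane, the symmetric integral of $\ln|(i\omega-\lambda)/(i\omega-\lambda')|^2$ over $\mathbb R$ equals $2\pi\operatorname{Re}(\lambda'-\lambda)$. Summing over the eigenvalues,

$$\frac1{2\pi}\int_{\mathbb R}\sum_j\ln s_j\,d\omega=\operatorname{tr}(F_\star-F_{k+1})=\Phi_k. \tag{19}$$

For $s\ge1$, the inequality $\ln s\le s-1$ is equivalent to $\ln s\le(1+\ln s)(1-1/s)$. Comparing (18) and (19) gives

$$\Phi_{k+1}\le\Big(1-\frac1{1+\ln\bar s}\Big)\Phi_k .$$

Finally, $\|K_{k+1}-K_\star\|_F^2=\operatorname{tr}\mathcal B^T\Xi^2\mathcal B\le\|X_0\|\Phi_k$. Thus $O(\log\kappa\cdot\log(n\kappa/\varepsilon))$ iterations reach accuracy $\varepsilon/2$.

**Step 3 · Inexact iterations.** Let $R_K=(i\omega E-A+BK)^{-1}$. One step of (15) is the map $\mathcal K$ given by

$$\mathcal K(K)^T=\frac1{2\pi}\int_{\mathbb R}E^TR_K^*(C^TC+K^TK)R_KB\,d\omega .$$

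Because the inputs lie in the root, $K$ is compatible and every entry of $\mathcal K(K)$ is selected. For $(M,\phi)$ as in the proof of Theorem 10, the matrix $(M+\phi BK)^{-1}$ is the leading block of the inverse of the compatible pencil

$$\begin{bmatrix}M&\phi B\\-K&I\end{bmatrix}.$$

By Step 1 and a Neumann series, every $K$ in a ball of radius $\kappa^{-O(1)}$ about an exact iterate satisfies $\|R_K\|\le\kappa^{O(1)}/(1+|\omega|)$. No eigenvalue can cross the imaginary axis within such a ball, so all these gains are stabilizing. The resolvent bound also makes $\mathcal K$ Lipschitz on each ball, with constant $\kappa^{O(1)}$.

After splitting the frequency axis as in Theorem 10, the integrand is a sum of two $\kappa^{O(1)}$-products. Corollary 8 evaluates $\mathcal K(K)$ within $\delta$ in time $\widetilde O(nw^{\theta-1})$, and we keep the real part.

By induction, the $k$th computed iterate is within $\delta\kappa^{O(k)}$ of $K_k$ as long as the earlier iterates stay in their balls. By Step 2, a polylogarithmic value of $\log(1/\delta)$ keeps all iterates in their balls and bounds the accumulated error by $\varepsilon/2$. The final gain is therefore stabilizing and within $\varepsilon$ of $K_\star$, and the total time is $\widetilde O(nw^{\theta-1})$. ∎
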